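\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dom}{d_{\mathrm{OM}}}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}
\newcommand{\lt}[1]{\mathtt{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\title{\bf Sequence-Length Lower Bounds\\ for Optimal Matching-based Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustering from pairwise Optimal Matching (OM) distances is known to be consistent for mixtures of Markov chains and hidden Markov models under a separation condition. We show that it can need far longer sequences than clustering from the raw data, whatever algorithm is applied to the distance matrix. Our two main examples use the default costs, have two components of equal weight, and satisfy the separation condition.

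The first is a hidden Markov mixture on seven letters, with $O(g)$ hidden states and mixing time $O(g^4)$. Here $N$ sequences of length $n$ can be clustered by inspection once $n$ is of order $g^2\log N$. Yet, as $g\to\infty$, no function of the distance matrix does better than guessing unless $Nn^2\ge e^{\Omega(g)}$. Length $e^{O(g)}\log N$ suffices.

The second consists of i.i.d.\ sequences on three letters, with events of probability $p\to0$. For $n=p^{-\alpha}$ and $N=p^{-o(1)}\to\infty$, counting letters succeeds when $\alpha>1$, every OM-based procedure fails when $1<\alpha<5/3$, and the threshold for bracketed linkages and Partitioning Around Medoids is $\alpha=3$. The exponent $5/3$ is sharp when each component has its own event letter.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Optimal Matching, longest common subsequence, clustering, lower bounds, Markov chains, hidden Markov models.

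\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62H30; secondary 60C05, 60J10, 62M05.

\section{Introduction}

Since the work of Abbott and Forrest \cite{abbott}, categorical trajectories have commonly been clustered in two stages. The sample is first replaced by its matrix of Optimal Matching (OM) distances, and a generic algorithm is then run on that matrix.

Khalifa \cite{khalifa} recently proved this practice consistent for mixtures of Markov chains and hidden Markov models. The hypothesis is that the limiting normalized distances between components exceed those within components by a margin $\eta>0$. For fixed component laws, hierarchical clustering and Partitioning Around Medoids (PAM) then recover the partition of $N$ sequences once their length $n$ is a large multiple of $\log N$.

As noted in \cite[Remark~3.10]{khalifa}, this agrees in its dependence on $N$ with the necessary condition $n\mathcal D=\Omega(\log N)$ of Lee et al.\ \cite{lee}, where $\mathcal D$ is a Kullback--Leibler divergence between the kernels. The dependence on the component laws is left open. Could a finer analysis show that OM-based clustering needs little more data than the best method? If the usual algorithms fall short, could another algorithm get more out of the same matrix? We show that, in general, the answer to both questions is no.

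\textbf{Contributions.} We prove lower bounds for all procedures that see only the exact distance matrix, even if they know the component laws and have unlimited computing power. We work with two components of equal weight and with the default costs: $1$ for an insertion or deletion and $2$ for a substitution. All our mixtures have $\eta>0$.

Our main result is an exponential gap (Theorem~\ref{thm:exp}). It concerns two hidden Markov models on seven letters, with $O(g)$ hidden states and polynomial mixing time. Each component emits a letter that the other never emits, so the labels can be read from sequences of length $O(g^2\log N)$. However, optimal alignments almost never match these letters. As a result, the distance matrix gives a vanishing advantage over guessing until $N$ or $n$ is exponential in $g$. An upper bound of the form $e^{O(g)}\log N$ holds for the same mixture. The lower bound extends to first-order Markov chains on $O(g)$ letters, for a metric cost scheme in which some substitutions are exponentially cheap (Corollary~\ref{cor:first}).

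A polynomial gap already appears for i.i.d.\ sequences in which events have a small probability $p$ (Theorem~\ref{thm:poly}). With $N=p^{-o(1)}\to\infty$, the exponent of $1/p$ in the required length is $1$ for counting letters, at least $5/3$ for any use of the distance matrix, and exactly $3$ for bracketed linkages and PAM. The value $5/3$ is attained when the two components use different event letters.

\textbf{Related Work.} The bound of \cite{lee} concerns procedures with access to the raw trajectories, so it does not measure what is lost in passing to distances. That loss has been studied in phylogenetics, for other models and other pairwise statistics. Steel \cite{steel} exhibits a limitation of pairwise sequence comparisons, and Roch \cite{roch} studies the sequence length needed by distance methods. We know of no earlier lower bound that separates all procedures based on the OM matrix from procedures based on the sequences.

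Three ingredients of our proofs come from earlier work. Andoni et al.\ \cite{andoni} found complete bipartite graphs $K_{2,m}$ inside edit distance and used them as obstructions to embeddings; our smallest building block is a copy of $K_{2,3}$. Controlling alignments with long runs of a separating letter is standard in hardness reductions for the longest common subsequence \cite{abboud,bringmann}. Lemma~\ref{lem:gain} adapts the classical first-moment bound for increasing subsequences \cite{hammersley}.

\textbf{Outline.} Section~\ref{sec:setting} defines the class of procedures and gives one criterion for failure and one for success. Section~\ref{sec:poly} treats rare events, and Section~\ref{sec:exp} presents the hidden Markov construction. Section~\ref{sec:proofs} contains the proofs.

\section{Procedures Based on the OM Distance}
\label{sec:setting}

\subsection{Matchings and Mixtures}

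A \emph{matching} of two words $x,y$ is a set of pairs of positions, increasing in both coordinates, such that paired positions carry the same letter. Let $L(x,y)$ be the maximum size of a matching. Under the default costs,
\[
\dom(x,y)=|x|+|y|-2L(x,y).
\]
These costs are used everywhere except in Corollary~\ref{cor:first}. We recall the identity $L(wx,wy)=|w|+L(x,y)$.

The labels $Z_1,\dots,Z_N$ are independent and uniform on $\{1,2\}$, and $\mathcal P^\star$ is the partition they define. Given the labels, $X_1,\dots,X_N$ are independent words of length $n$, with $X_i$ drawn from component $Z_i$. We write $D_{ij}=\dom(X_i,X_j)$.

In all our examples, exchanging two letters exchanges the components. For $i\ne j$, the mean of $D_{ij}$ given the labels therefore takes one value $\din_n$ when $Z_i=Z_j$, and one value $\dout_n$ otherwise. Given the labels, $D_{ij}/n$ converges almost surely to a constant \cite[Propositions~2.3 and~4.1]{khalifa}. The separation condition of \cite{khalifa} thus reads
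\[
\eta:=\lim_{n\to\infty}\frac{\dout_n-\din_n}{n}>0 .
\]

\subsection{Criteria for Failure and Success}

\begin{definition}[OM procedure]
An \emph{OM procedure} is a possibly randomized map from the matrix $(D_{ij})_{i,j\le N}$ to a partition $\widehat{\mathcal P}$ of $\{1,\dots,N\}$. It may depend on $n$, $N$ and the component laws. Its \emph{Rand index} $\mathrm{RI}$ is the fraction of pairs $\{i,j\}$ that are together in both $\widehat{\mathcal P}$ and $\mathcal P^\star$, or apart in both.
\end{definition}

A procedure that ignores the data has $\E[\mathrm{RI}]=1/2$.

\begin{lemma}[Concealed labels]
\label{lem:conceal}
Let $f$ be a map such that $S_i:=f(X_i)$ is independent of $Z_i$. Call $i$ \emph{concealed} if, for every $j\neq i$, the distance $\dom$ is constant on $f^{-1}(S_i)\times f^{-1}(S_j)$. If each index is concealed with probability at least $1-\beta$, then every OM procedure satisfies
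\begin{equation}
\label{eq:fail}
\E[\mathrm{RI}]\le\frac{1+\beta}2,
\qquad
\PP(\widehat{\mathcal P}=\mathcal P^\star)\le2\beta+2^{1-N/2}.
\end{equation}
\end{lemma}

Our maps $f$ merge two letters into one. Merging cannot decrease $L$, and a matching that avoids the merged letter is valid for all preimages. Under the default costs, $i$ is therefore concealed whenever, for each $j\ne i$, some maximum matching of $S_i$ and $S_j$ avoids the merged letter.

By the \emph{standard procedures} we mean the two families analyzed in \cite{khalifa}. The first is agglomerative clustering, stopped at two clusters, with a bracketed linkage. This means that the linkage of two clusters lies between their smallest and largest cross distance, as for single, complete and average linkage. The second is PAM. It returns two medoids such that no single swap lowers the sum of the distances to the nearest medoid, and it assigns each point to its nearest medoid. The next lemma is a two-component form of the arguments in \cite[Section~3]{khalifa}.

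\begin{lemma}[Two-level matrices]
\label{lem:twolevel}
Suppose that $\dout_n>\din_n$, that both classes have at least $N/4$ members, and that every $D_{ij}$ is within $(\dout_n-\din_n)/20$ of its mean given the labels. Then every standard procedure returns $\mathcal P^\star$.
\end{lemma}

\section{A Polynomial Gap for Rare Events}
\label{sec:poly}

Let $0<p\le1/4$ and $0\le\varepsilon\le10^{-4}$. Component $k\in\{1,2\}$ emits i.i.d.\ letters from $\{0,1,2\}$, with
\[
\PP(0)=1-p,\qquad \PP(k)=(1-\varepsilon)p,\qquad \PP(3-k)=\varepsilon p .
\]
We call the nonzero letters \emph{events}. For fixed $\varepsilon>0$, the components are Markov chains with positive kernels and mixing time one, and $\mathcal D$ is of order $p$. For $\varepsilon=0$, we view them as hidden Markov models with one hidden state.

Let $M_i$ be the number of events in $X_i$. Matching only zeros gives $n-\max(M_i,M_j)$ pairs, so
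\begin{equation}
\label{eq:gain}
D_{ij}=2\max(M_i,M_j)-2G_{ij}
\end{equation}
for an integer $G_{ij}\ge0$, the \emph{gain}. The counts are independent of the labels, so the labels can affect the distances only through the gains.

\begin{lemma}[Tail of the gain]
\label{lem:gain}
Consider two independent words of length $n\ge1/p$, each with i.i.d.\ letters that are nonzero with probability $p\le1/4$. Let $\rho$ be the probability that an event of the first word and an event of the second carry the same letter. Then their gain $G$ satisfies, for every integer $r\ge1$,
\[
\PP(G\ge r)\le700\,\rho\,np^2\,\frac{\sqrt{np}+r}{r^2}+2e^{-n/8}.
\]
\end{lemma}

\begin{theorem}[Three thresholds]
\label{thm:poly}
The mixture above satisfies $p^2\le\eta\le1400p^2$. Fix $\varepsilon$ and $\alpha>1$, and let $p\to0$, with $n=\lceil p^{-\alpha}\rceil$, $N\to\infty$ and $N=p^{-o(1)}$.
\begin{enumerate}
\item Labeling each sequence by its more frequent event recovers $\mathcal P^\star$ with probability tending to one.
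\item If $\alpha<5/3$, every OM procedure has $\E[\mathrm{RI}]\le1/2+o(1)$ and recovers $\mathcal P^\star$ with probability tending to zero.
\item If $\alpha>5/3$ and $\varepsilon=0$, some OM procedure recovers $\mathcal P^\star$ with probability tending to one.
\item With probability tending to one, every standard procedure returns a singleton and its complement if $\alpha<3$, and returns $\mathcal P^\star$ if $\alpha>3$.
\end{enumerate}
\end{theorem}

\begin{remark}[Origin of the exponents]
Two words differ by about $\sqrt{np}$ in their numbers of zeros. An event can thus be matched, without losing a zero, to a partner in a window of that size. There are about $np\cdot p\sqrt{np}$ such pairs, and this number reaches one at $n=p^{-5/3}$. The standard procedures need the gain to exceed the fluctuations $\sqrt{np}$ of the counts, which happens at $n=p^{-3}$. For comparison, the finite-sample bounds of \cite{khalifa} need $n$ at least of order $\eta^{-2}\asymp p^{-4}$.
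\end{remark}

\section{An Exponential Gap for Hidden Markov Models}
\label{sec:exp}

\subsection{The Main Result}

\begin{theorem}[Exponential gap]
\label{thm:exp}
There are absolute constants $C>c>0$ with the following property. For every even $g\ge32$ and every $p\in(0,1/2]$, there are two hidden Markov models on seven letters, sharing an irreducible aperiodic hidden chain with at most $Cg$ states and mixing time at most $Cg^3/p$, such that for all $N\ge2$ and $n\ge1$:
\begin{enumerate}
\item The separation condition holds, with $\eta\ge p^2e^{-Cg}$.
\item If $n\ge Cp^{-1}g\log N$, then with probability at least $1-1/N$ every sequence contains a letter that only its own component can emit.
\item Every OM procedure satisfies \eqref{eq:fail} with $\beta=Cp+2Nn^2e^{-cg}$.
\item If $n\ge p^{-5}e^{Cg}\log N$, every standard procedure returns $\mathcal P^\star$ with probability at least $1-C/N$.
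\end{enumerate}
\end{theorem}

The statements in the abstract and the introduction correspond to $p=1/g$. With this choice, and with $N\to\infty$ at most polynomially in $g$, the length needed by the best OM procedure is $e^{\Theta(g)}$. From the sequences themselves, length $O(g^2\log g)$ is enough.

\subsection{The Construction}

The letters are $\lt a,\lt b,\lt1,\lt2,\lt3$ and two \emph{markers} $\lt e_1,\lt e_2$. Set
\[
q=600,\qquad h=g+q(g-1),\qquad \ell=20h,\qquad T=8g .
\]
Define two random words, each made of $g$ \emph{slots} separated by runs $\lt1^q$:
\[
U=u_1\lt1^qu_2\cdots\lt1^qu_g,\qquad V=v_1\lt1^qv_2\cdots\lt1^qv_g .
\]
The $u_i$ are independent and uniform on $\{\lt a,\lt b\}$. The pairs $(v_{2i-1},v_{2i})$ are independent and uniform on
\[
\{(\lt{ab},\emptyset),\ (\lt{ba},\emptyset),\ (\emptyset,\lt{ab}),\ (\emptyset,\lt{ba})\},
\]
where $\emptyset$ is the empty word. Both $U$ and $V$ have length $h$. With $R=(\lt{ab12})^{4h}$, \emph{blocks} of types $A$ and $B$ are the words of length $\ell$ given by
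\[
A=R\,U\,\lt2^{2h}\,V,\qquad B=R\,V\,\lt2^{2h}\,U .
\]
Component $k$ emits
\[
A_1\,\lt3^T\,B_2\,\lt3^T\,A_3\,\lt3^T\,B_4\,\lt3^T\cdots,
\]
using independent copies of $U$ and $V$ throughout. In each block of type $A$, independently with probability $p$, it inserts the marker $\lt e_k$ just after $U$.

The slots $\{\lt a,\lt b\}$ and $\{\emptyset,\lt{ab},\lt{ba}\}$ form a copy of $K_{2,3}$. A slot of $U$ and a slot of $V$ are always at distance $1$. Two independent slots of $U$ are at mean distance $1$, and two of $V$ at mean distance $5/4$. A block is therefore typically closer to a block of the other type than to an independent block of its own type. Optimal alignments then run half a period out of phase, where markers do not face each other.

The difficulty is that an aperiodic chain drifts. Two long words of equal length contain different numbers of blocks, so an alignment must cross the in-phase position many times. The prefix $R$ lets it cross at the best possible value without matching a marker.

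\subsection{Structure of Optimal Alignments}

Consider two words of the form $x_1\ast^mx_2\ast^m\cdots$, where the \emph{pieces} $x_i$ may be empty and do not contain the letter $\ast$. We call the displayed copies of $\ast^m$ \emph{separators}. Either word may be cut off at any position.

\begin{lemma}[Normal form]
\label{lem:normal}
Any matching of two such words can be modified, without reducing its size or changing its pairs of letters other than $\ast$, so that its $\ast$-pairs match separators to separators one to one. Two matched separators contribute $m$ pairs, unless one of them is cut off.
\end{lemma}

In this normal form, the matched separators divide the two words into \emph{groups}. A group has \emph{shape} $(i,j)$ if it consists of $i\ge1$ pieces of the first word and $j\ge1$ pieces of the second. Every pair of letters other than $\ast$ lies inside a group.

\begin{lemma}[Comparison of $U$ and $V$]
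\label{lem:UV}
We always have $L(U,V)=h-g/2$. If $U',V'$ are independent copies of $U,V$, each of the inequalities
\begin{equation}
\label{eq:regular}
L(U,U')\le h-\tfrac{15}{32}g,\qquad L(V,V')\le h-\tfrac{19}{32}g
\end{equation}
fails with probability at most $e^{-g/4096}$.
\end{lemma}

Call a pair of emitted sequences $(X,Y)$ \emph{regular} if \eqref{eq:regular} holds for all copies $U,V$ in the first $n$ blocks of $X$ and all copies $U',V'$ in the first $n$ blocks of $Y$.

\begin{proposition}[Interior markers are never matched]
\label{prop:interior}
There is an absolute constant $C_1$ such that, for every regular pair $(X,Y)$, no maximum matching of $X_{1:n}$ and $Y_{1:n}$ matches a marker outside the first and last $C_1g$ positions of its word.
\end{proposition}

\subsection{First-Order Chains}

Observing the hidden state gives a version of the lower bound for first-order Markov chains, the setting of \cite[Theorems~3.3 and~3.7]{khalifa}.

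\begin{corollary}
\label{cor:first}
Let $g,p,C$ be as in Theorem~\ref{thm:exp}, and set $\kappa=p^2e^{-Cg}/20$. There are two irreducible aperiodic Markov chains on $O(g)$ letters, with mixing times $O(g^3/p)$, and a metric cost scheme with insertion and deletion costs $1$ and substitution costs in $\{\kappa,2\}$, such that $\eta>0$ and Theorem~\ref{thm:exp}(iii) holds. If $n\ge Cp^{-1}g\log N$, the labels can be read from the sequences with probability at least $1-1/N-N\kappa$.
\end{corollary}

\begin{remark}[Scope]
The constants in Theorem~\ref{thm:exp} are large, and its content is asymptotic. It applies to the matrix of distances between whole sequences, and not to distances between subwords or to reference words chosen by the analyst. We do not know whether first-order chains can have a superpolynomial gap under the default costs, or whether Theorem~\ref{thm:exp} has an analogue for every metric cost scheme.
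\end{remark}

\section{Proofs}
\label{sec:proofs}

All constants implicit in $O(\cdot)$ are absolute.

\subsection{Proofs for Section~\ref{sec:setting}}

\begin{proof}[Proof of Lemma~\ref{lem:conceal}]
The set $H$ of concealed indices is a function of $(S_1,\dots,S_N)$. Condition on these variables, on $(Z_i,X_i)_{i\notin H}$, and on the internal randomness of the procedure. This determines the distance matrix and the output. The triples $(Z_i,X_i,S_i)$ are independent and $Z_i$ is independent of $S_i$, so the labels $(Z_i)_{i\in H}$ are still independent and uniform.

A pair $\{i,j\}$ with $i\in H$ is therefore classified correctly with conditional probability $1/2$. This gives the first bound. A partition corresponds to at most two labelings, so exact recovery has conditional probability at most $2^{1-|H|}$. Finally, $\PP(|H|<N/2)\le2\beta$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twolevel}]
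Every distance within a class is smaller than every distance between the classes. While more than two clusters remain, each inside a class, two of them lie in the same class. A bracketed linkage then merges such a pair. Hence it ends at $\mathcal P^\star$.

For PAM, let $\theta=\dout_n-\din_n$. If both medoids lie in one class, the sum of distances is at least $(N-2)\din_n+N\theta/4-N\theta/20$. Swapping one of them for a member of the other class lowers the sum to at most $(N-2)\din_n+N\theta/20$. So PAM ends with one medoid in each class, and returns $\mathcal P^\star$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:poly}}

The \emph{rank} of an event is the number of zeros that precede it in its word.

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
By Hoeffding's inequality, both event counts are at most $n/2$, except with probability at most $2e^{-n/8}$. Condition on such counts, and order the words so that the counts are $M\le M'$. Put $\Delta=M'-M$ and $z=n-M'\ge n/2$. The two words have $z+\Delta$ and $z$ zeros.

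Consider a matching with $k$ pairs of events, of ranks $(s_1,t_1),\dots,(s_k,t_k)$. Set $o_l=s_l-t_l$, $o_0=0$ and $o_{k+1}=\Delta$. Comparing the numbers of zeros in the $k+1$ intervals delimited by these pairs, we see that at least
\[
\sum_{l=1}^{k+1}(o_{l-1}-o_l)_+
\]
zeros of the second word are unmatched. If $G\ge r$, there is thus a matching with $k\ge r$ for which this total descent is less than $k$. The total ascent of $(o_l)$ is then at most $\Delta+k$. This leaves at most $\binom{2k}k\binom{\Delta+2k}k$ choices for $(o_1,\dots,o_k)$.

Once the $k$ events of the first word and the $o_l$ are chosen, the ranks $t_l$ are determined. The second word is a uniform arrangement of its zeros and events. Keeping a uniformly chosen set of $k$ events and erasing the others gives a uniform arrangement of $z$ zeros and $k$ events. The expected number of $k$-sets of events with prescribed ranks is therefore at most
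\[
\binom{M'}k\Big/\binom{z+k}k\le(2M'/n)^k .
\]
The letters of $k$ given pairs all agree with probability $\rho^k$. So the expected number of admissible sets of $k$ pairs is at most
\[
\binom Mk\binom{2k}k\binom{\Delta+2k}k\Bigl(\frac{2\rho M'}n\Bigr)^k\le\xi_k^k,
\qquad
\xi_k:=\frac{120\,\rho MM'(\Delta+k)}{nk^2},
\]
where we used $\binom mk\le(em/k)^k$, $\binom{2k}k\le4^k$ and $16e^2\le120$.

The sequence $\xi_k$ is nonincreasing. If $\xi_r\le1/2$, summing over $k\ge r$ gives $\PP(G\ge r\mid M,M')\le2\xi_r$. The same bound is trivial if $\xi_r>1/2$. It remains to average over the counts. We have $\E[MM']=(np)^2$ and, by Cauchy--Schwarz, $\E[MM'\Delta]\le2(np)^2\sqrt{2np}$. Since $240\cdot2\sqrt2\le700$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We view each word as a prefix of an infinite i.i.d.\ sequence. The letters that directly follow its successive zeros are then i.i.d.

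\emph{Step 1: the margin and the case $\alpha>3$.} Suppose that $np^3\to\infty$, with $p$ fixed or not. Resampling one letter changes it with probability at most $2p$, and changes $D_{ij}$ and $G_{ij}$ by at most $2$. By the Efron--Stein inequality, both have standard deviation $O(\sqrt{np})=o(np^2)$ given the labels.

For two words from component $k$, match the $s$-th zeros for every $s$. Also match the letters that follow them whenever both equal $k$. With probability tending to one, both words have more than $0.7n$ zeros and this gives $G\ge0.69np^2$.

For words from different components, $\rho\le2\varepsilon$. Lemma~\ref{lem:gain} then gives $\PP(G\ge0.19np^2)\le14/19+o(1)$. By concentration, the mean gain is at least $(0.69-o(1))np^2$ in the first case and at most $(0.19+o(1))np^2$ in the second. By \eqref{eq:gain},
\[
\dout_n-\din_n\ge(1-o(1))\,np^2 .
\]
With $p$ fixed, this shows $\eta\ge p^2$. Lemma~\ref{lem:gain} also shows that the almost sure limit of $G/n$ is at most $700p^2$, so $\eta\le1400p^2$.

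If $\alpha>3$, Chebyshev's inequality shows that the hypotheses of Lemma~\ref{lem:twolevel} fail with probability $O(N^2/(np^3)+1/N)=o(1)$. This proves the second half of (iv).

\emph{Step 2: parts (i) and (ii).} In a word from component $k$, the count of $k$ minus the count of $3-k$ has mean $(1-2\varepsilon)np$ and variance at most $np$. The rule in (i) therefore fails with probability $O(N/(np))=o(1)$.

For (ii), let $f$ merge the letters $1$ and $2$. An index $i$ is concealed if the merged words $S_i,S_j$ have gain zero for all $j\ne i$. By Lemma~\ref{lem:gain} with $\rho=r=1$, we may apply Lemma~\ref{lem:conceal} with
\[
\beta=O\bigl(Nn^{3/2}p^{5/2}+Ne^{-n/8}\bigr),
\]
which tends to zero if $\alpha<5/3$.

\emph{Step 3: the counts are far apart.} Let $\sigma=\sqrt{np}/N^3$, which grows like a positive power of $1/p$. Every atom of the law of $M_i$ has mass $O(1/\sqrt{np})$. By a union bound, with probability tending to one,
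\begin{equation}
\label{eq:gaps}
M_i\le n/2\quad\text{and}\quad|M_i-M_j|>2\sigma\qquad\text{for all }i\ne j .
\end{equation}
On this event, let $i^*$ be the index with the largest count.

\emph{Step 4: part (iii).} Let $w=\lfloor\min(\sigma,1/p)\rfloor$. The ranks in $[1,n/2)$ contain at least $n/(8w)$ disjoint windows of length $2w$. Fix $i\ne j$. Independently for each window, with probability at least $(pw/2)^2$, the sequence $X_j$ has an event with rank in its first half and $X_i$ has one in its second half. The probability that no window has this property is at most $\exp(-np^2w/32)$. For $\alpha>5/3$, the quantity $np^2w$ grows like a positive power of $1/p$. So, with probability tending to one, every ordered pair has such a window.

Assume this and \eqref{eq:gaps}, and let $Z_i=Z_j$ and $M_i<M_j$. The two events carry the same letter because $\varepsilon=0$, and their ranks $s,t$ satisfy $0<s-t<2w\le M_j-M_i$. They can therefore be matched together with all the zeros of $X_j$, so $G_{ij}\ge1$. In contrast, $G_{ij}=0$ when $Z_i\ne Z_j$.

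By \eqref{eq:gain}, the largest entry of the distance matrix is attained exactly at the pairs $\{i^*,j\}$ with $Z_j\ne Z_{i^*}$. These pairs form a star. If both classes have at least two members, its leaves are identifiable and form one class. Returning the leaves and their complement proves (iii).

\emph{Step 5: the case $\alpha<3$.} Let $r=\lfloor\sigma/N\rfloor$. By Lemma~\ref{lem:gain}, the probability that some gain is at least $r$ is
\[
O\bigl(N^{10}\sqrt{np^3}+N^2e^{-n/8}\bigr)=o(1).
\]
Assume that all gains are below $r$ and that \eqref{eq:gaps} holds. Then every distance from $i^*$ exceeds every distance between two other points. A bracketed linkage therefore leaves $i^*$ alone until two clusters remain.

For PAM, suppose that the medoids are $i,j\ne i^*$, with $M_i<M_j$. If all gains were zero, each non-medoid $m$ would contribute $2\max(M_m,M_i)$ to the sum of distances. Swapping $j$ for $i^*$ would lower that sum by $2(M_{i^*}-M_j)>4\sigma$. The gains alter each sum by at most $2Nr\le2\sigma$, so the swap is an improvement. Hence $i^*$ is one of the final medoids, and all other points are closer to the other one.
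\end{proof}

\subsection{Proofs for Section~\ref{sec:exp}}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
The pairs of letters other than $\ast$ cut the two words into corresponding intervals. Each interval contains whole separators, except that the last interval may end with one that is cut off. In each pair of intervals, match the first $\ast$ to the first $\ast$, the second to the second, and so on for as long as possible. This maximizes the number of $\ast$-pairs. Since separators have equal length, the result has the stated form.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:UV}]
Apply Lemma~\ref{lem:normal} to the separators $\lt1^q$. A normal form with $g-s$ groups matches $q(g-1-s)$ copies of $\lt1$.

Compare $U$ with $V$. A group with $i$ slots of $U$ and $\nu$ nonempty slots of $V$ contains at most $\nu+i-1$ pairs, since it contains none if $\nu=0$ and at most $i$ otherwise. The total size is at most $q(g-1-s)+g/2+s\le h-g/2$. Matching slot by slot attains this value.

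Now compare $U$ with $U'$, or $V$ with $V'$. The mean of $L$ for two independent slots is $\mu=1/2$ in the first case and $\mu=3/8$ in the second. We must bound the probability that some matching has more than $q(g-1)+\mu g+g/32$ pairs.

There are at most $\binom gs^2$ divisions into $g-s$ groups. Fix one. At most $2s$ groups have a shape other than $(1,1)$. They contain at most $3s$ slots of the first word, hence at most $6s$ pairs. Let $W$ be the sum of $L$ over the groups of shape $(1,1)$, so that $\E W\le\mu g$. A violation with this division requires
\[
W-\mu g>t:=g/32+594s .
\]
Now $W$ is a function of $g$ independent pairs of consecutive slots, and changing one pair changes $W$ by at most $2$. McDiarmid's inequality \cite{mcdiarmid} bounds the probability by $\exp(-t^2/(2g))\le\exp(-g/2048-18.5s)$. Summing over the divisions gives at most
\[
e^{-g/2048}\bigl(1+e^{-9.25}\bigr)^{2g}\le e^{-g/4096}.\qedhere
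\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:interior}]
\emph{Step 1: comparing blocks.} For two blocks without markers,
\begin{equation}
\label{eq:block}
L\bigl(RW_1\lt2^{2h}W_2,\;RW_1'\lt2^{2h}W_2'\bigr)=18h+L(W_1,W_1')+L(W_2,W_2').
\end{equation}
To see this, remove the common prefix and apply Lemma~\ref{lem:normal} to $\lt2^{2h}$. Leaving this separator unmatched yields at most $2h$ pairs, so it may be assumed matched.

Let $x,x'$ be consecutive blocks of $X$ and let $y$ be a block of $Y$, all among the first $n$ and possibly marked. We claim the following.
\begin{enumerate}[label=(\alph*)]
\item If $x$ and $y$ have different types, then $L(x,y)=\ell-g$.
\item If they have the same type, then $L(x,y)\le\ell-g-g/32$.
\item $L(xx',y)=\ell$, and no matching of this size pairs two markers.
\end{enumerate}
Claim (a) follows from \eqref{eq:block} and Lemma~\ref{lem:UV}, since blocks of type $B$ have no marker. For (b), \eqref{eq:regular} and \eqref{eq:block} give at most $\ell-g-g/16$ pairs without markers, and markers add at most $1\le g/32$.

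For (c), every word of length $4h$ on $\{\lt a,\lt b,\lt1,\lt2\}$ is a subsequence of $R$. So $y$, without its marker, is a subsequence of $RR$ and hence of $xx'$. The best matching that avoids markers thus has size $\ell$. Suppose now that the marker of $y$ is matched. If its partner is in $x$, the words before the two markers have the form $RU$ and $RU'$. If its partner is in $x'$, the words after them have the form $\lt2^{2h}V$ and $\lt2^{2h}V'$. In both cases \eqref{eq:regular} leaves at least two of the $\ell+1$ letters of $y$ unmatched. This proves (c).

\emph{Step 2: deficits.} From now on the separators are the words $\lt3^T$, and the pieces are the blocks. Define the linear form
\[
\Phi(i,j)=(T+\ell-g)\,j+g\,(i-j).
\]
The \emph{deficit} of a group of shape $(i,j)$ containing $m$ pairs is $\Phi(i,j)-T-m$. A normal form on words with $u$ and $v$ blocks has size
\begin{equation}
\label{eq:size}
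\Phi(u,v)-T-(\text{sum of the deficits}),
\end{equation}
or less if a matched separator is cut off.

Call a group \emph{free} if it has shape $(2,1)$, or shape $(1,1)$ with blocks of different types. By (a) and (c), a free group has nonnegative deficit. Deficit zero is attainable when its blocks are complete, and it excludes a pair of markers.

Every other group has deficit at least $g(i+j)/64$:
\begin{itemize}
\item for shape $(1,1)$ with equal types, this is (b);
\item for $j=1$ and $i\ge3$, the bound $m\le\ell+1$ gives a deficit of at least $g(i-2)-1$;
\item for $j\ge2$, the bound $m\le j(\ell+1)$ gives at least $(j-1)T-(2g+1)j+gi\ge g(i+j)$.
\end{itemize}
All these lower bounds remain valid when a block is cut off.

\emph{Step 3: an exact formula.} Call a point $(i,j)$ odd or even according to the parity of $i+j$. It is odd exactly when block $i+1$ of $X$ and block $j+1$ of $Y$ have different types.

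Let $(i,j)$ and $(i+u,j+v)$ be odd, with $1\le v\le u\le2v$. Consider the subwords running from block $i+1$ to block $i+u$ of $X$, and from block $j+1$ to block $j+v$ of $Y$. Since $u-v$ is even, we can divide them into free groups: first $u-v$ of shape $(2,1)$, then $2v-u$ of shape $(1,1)$.

By \eqref{eq:size}, the maximum matchings of these subwords have size exactly $\Phi(u,v)-T$. In normal form all their deficits vanish, so they pair no markers. Exchanging the roles of $X$ and $Y$, this last conclusion holds whenever $1/2\le u/v\le2$.

\emph{Step 4: few groups are not free.} Let $a-1$ and $b-1$ be the numbers of separators that begin in $X_{1:n}$ and $Y_{1:n}$. The words then have $a$ and $b$ blocks, the last ones possibly cut off or empty. By symmetry assume $a\ge b$. Since blocks have length $\ell$ or $\ell+1$, we have $a\le1.1b+2$. We may assume that $b$ exceeds a large absolute constant. Otherwise $n=O(g)$, and the statement is vacuous for a large enough $C_1$.

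Choose $a'\in\{a-2,a-1\}$ so that $(a',b-1)$ is odd. Step~3, applied between $(1,2)$ and $(a',b-1)$, gives
\[
L(X_{1:n},Y_{1:n})\ge\Phi(a-3,b-3)-T .
\]
Take any maximum matching and put it in normal form. This preserves its pairs of markers. By \eqref{eq:size}, its deficits sum to at most $\Phi(3,3)=O(g)$. By Step~2, the groups that are not free contain $O(1)$ blocks in total.

\emph{Step 5: conclusion.} Call $(i,j)$ a \emph{corner} if the separator after block $i$ of $X$ is matched to the separator after block $j$ of $Y$. The first group starts at the even point $(0,0)$. A free group that starts at an even point has shape $(2,1)$, so it ends at an odd point.

It follows that at most one free group precedes the first odd corner, and that at most two follow the last odd corner. Odd corners exist, since otherwise at most one group would be free and Step~4 would give $b=O(1)$. Hence only $O(1)$ blocks lie before the first odd corner or after the last one.

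Between these two corners there are $u=a-O(1)$ and $v=b-O(1)$ complete blocks. As $b$ is large, $1/2\le u/v\le2$. The restriction of our matching to these subwords is maximum, because it could otherwise be replaced by a larger one. By Step~3 it pairs no markers. All matched markers therefore lie within $O(1)$ blocks, that is $O(g)$ positions, of an end.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
\emph{Step 1: the hidden chain.} Without a marker, a period has length $\Pi=2(\ell+T)=O(g)$. In each copy of $U$ or $V$, slots $2i-1$ and $2i$ and the run between them form a word of length $q+2$ with four equally likely values. Let the hidden state record the position in the period and, inside such a word, its value. Add one state for the marker.

This gives an irreducible chain on at most $4\Pi+1$ states, started at the first position. The two components differ only in the letter emitted at the marker state. The return time to the initial state is $\Pi$ with probability $1-p$ and $\Pi+1$ with probability $p$, so the chain is aperiodic.

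Run two independent copies from arbitrary states. The difference between their $m$-th visit times to the initial state starts at $O(g)$. As $m$ increases, it performs a lazy simple symmetric random walk that moves with probability $2p(1-p)\ge p$. With probability at least $7/8$ it hits zero within $O(g^2/p)$ steps, and the copies then meet by time $O(g^3/p)$. At that time the total variation distance to stationarity is at most $1/8$. So both the chain and the product of two copies of it have mixing time $O(g^3/p)$.

\emph{Step 2: part (ii).} A sequence contains no marker with probability at most $(1-p)^{\lfloor n/(\Pi+1)\rfloor}$. This is at most $N^{-2}$ when $n\ge Cp^{-1}g\log N$ and $C$ is large.

\emph{Step 3: part (iii).} Let $f$ replace $\lt e_2$ by $\lt e_1$, so that $S_i=f(X_i)$ is independent of $Z_i$. By Proposition~\ref{prop:interior}, index $i$ is concealed if it forms a regular pair with every other index and $X_i$ has no marker in its first or last $C_1g$ positions.

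By Lemma~\ref{lem:UV}, the first condition fails with probability at most $2Nn^2e^{-g/4096}$. For the second, the times at which a marker may be inserted are more than $g$ apart, and each insertion is decided by a coin independent of the past. A fixed window of $C_1g$ positions thus contains at most $(C_1+1)p$ markers on average. Lemma~\ref{lem:conceal} gives (iii) with $c=1/4096$.

\emph{Step 4: part (i).} We show that optimal alignments do spend a positive, exponentially small, fraction of their length in phase. Take two independent sequences up to the end of block $b$. Let $L^{\mathrm{in}}_b$ and $L^{\mathrm{out}}_b$ be the values of $L$ when their markers are the same letter and different letters. Then $L^{\mathrm{out}}_b$ is also the value of $L$ once the markers are erased. Put $\phi=T+\ell-g$.

Erase the markers, and match block $t+1$ of the first word to block $t$ of the second for all $t<b$. With the separators between them, this gives $\phi(b-1)-T$ pairs. Fix an absolute integer $s$ with $sg\ge T+\ell+1$, and select $\lfloor(b-1)/s\rfloor$ disjoint stretches of $s$ consecutive pairs of blocks.

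Within a stretch, the two words have $s-1$ block indices in common. With probability $4^{-g(s-1)}$, they are identical on these blocks. In that case we can replace the $s\phi-T$ pairs of the stretch by $(s-1)(T+\ell)-T$ pairs, an increase of $sg-T-\ell\ge1$. Hence
\begin{equation}
\label{eq:lucky}
\E L_b^{\mathrm{out}}\ge\phi b+e^{-O(g)}b-O(g).
\end{equation}

Now choose a maximum matching in normal form, as a function of the two words without markers. Let $n_A$ and $n_B$ count its groups of shape $(1,1)$ whose blocks are both of type $A$, respectively both of type $B$. Let $n_+$ count its groups of shape other than $(1,1)$. Then
\[
L_b^{\mathrm{out}}+T-\phi b=\sum_{\text{groups}}\Bigl(T+m-\phi\,\frac{i+j}2\Bigr),
\]
where $(i,j)$ is the shape of the group and $m$ its number of pairs. For shape $(1,1)$, the summand is at most $0$ if the types differ and at most $g$ if they agree. For other shapes, $m\le\ell(i+j)/2$ bounds it by $T-\frac32(T-g)\le-g$.

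A group counted by $n_B$ is either last or followed by one counted by $n_A$ or $n_+$. So $n_B\le n_A+n_++1$, and therefore
\begin{equation}
\label{eq:nA}
L_b^{\mathrm{out}}-\phi b\le2g\,n_A .
\end{equation}

Restore the markers, with the same letter in both words. In each group counted by $n_A$, both blocks are marked with probability $p^2$. When this happens, \eqref{eq:block} shows that the group can hold one more pair. By \eqref{eq:lucky} and \eqref{eq:nA},
\[
\E L_b^{\mathrm{in}}-\E L_b^{\mathrm{out}}\ge p^2\,\E n_A\ge p^2e^{-O(g)}b-O(1).
\]
For $b=\lceil n/(T+\ell+p/2)\rceil$, the length of each word differs from $n$ by $O(g+\sqrt n)$ in expected absolute value. Adding or removing a letter changes $L$ by at most one. So there is an absolute constant $C_2$ such that
\begin{equation}
\label{eq:meangap}
\dout_n-\din_n\ge\theta n-O(g+\sqrt n),\qquad\theta:=p^2e^{-C_2g}.
\end{equation}
Dividing by $n$ and letting $n\to\infty$ proves (i).

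\emph{Step 5: part (iv).} We use the concentration bound of \cite[Proposition~4.1(ii)]{khalifa}, which follows from \cite[Corollary~2.16]{paulin}. If the product of the two hidden chains has mixing time $\tau$, then, given the labels,
\[
\PP\bigl(|D_{ij}-\E D_{ij}|\ge tn\bigr)\le2\exp(-c'nt^2/\tau)\qquad(t>0)
\]
for an absolute constant $c'>0$.

Let $n\ge p^{-5}e^{Cg}\log N$ with $C$ large. Then \eqref{eq:meangap} gives $\dout_n-\din_n\ge\theta n/2$. With $t=\theta/40$ and $\tau=O(g^3/p)$, the bound above is at most $2N^{-3}$. Both classes have at least $N/4$ members, except with probability at most $2e^{-N/8}$. A union bound and Lemma~\ref{lem:twolevel} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
Take as letters the hidden states above, with the marker state split into two states that emit $\lt e_1$ and $\lt e_2$. When chain $k$ inserts a marker, it uses $\lt e_k$ with probability $1-\kappa$ and the other marker with probability $\kappa$. Both chains are irreducible and aperiodic, and the coupling in Step~1 of the previous proof still applies. Reading the first marker of each sequence recovers the labels with the stated probability.

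Let a substitution between two distinct states cost $\kappa$ if they emit the same letter, and $2$ otherwise. This is a metric cost scheme. Compared with Theorem~\ref{thm:exp}, each limiting normalized distance moves by at most $\kappa$ because of the costs, and by at most $4\kappa$ because of the altered markers. Hence $\eta\ge p^2e^{-Cg}-10\kappa>0$.

The new distance between two state sequences of length $n$ is
\[
2n-\max_{\mathcal M}\bigl(2|\mathcal M|-\kappa\,u(\mathcal M)\bigr),
\]
where $\mathcal M$ ranges over the matchings of the emitted words and $u(\mathcal M)$ counts the pairs whose states differ. If $\kappa n\ge2$, then $\beta\ge1$ and there is nothing to prove. Otherwise the maximum is attained at a matching of maximum size.

Let $f$ merge the two marker states. Suppose that no maximum matching of the merged emitted words pairs markers. Then the set of maximum matchings, and the values of $u$ on it, are the same for all preimages under $f$. So is the distance. Step~3 of the previous proof therefore applies unchanged.
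\end{proof}

\begin{thebibliography}{99}

\bibitem{abbott}
A.~Abbott and J.~Forrest. Optimal matching methods for historical sequences. \emph{Journal of Interdisciplinary History}, 16(3):471--494, 1986.

\bibitem{khalifa}
O.~Khalifa. Consistency of Optimal Matching-based clustering for mixtures of Markov chains. arXiv:2609.21985, 2026.

\bibitem{lee}
J.~Lee, Y.~Jedra, A.~Prouti\`ere, and S.-Y.~Yun. Near-optimal clustering in mixture of Markov chains. In \emph{AISTATS}, 2026. arXiv:2506.01324.

\bibitem{steel}
M.~Steel. A basic limitation on inferring phylogenies by pairwise sequence comparisons. arXiv:0808.2660, 2008.

\bibitem{roch}
S.~Roch. Sequence-length requirement of distance-based phylogeny reconstruction: breaking the polynomial barrier. arXiv:0908.2061, 2009.

\bibitem{andoni}
A.~Andoni, M.~Deza, A.~Gupta, P.~Indyk, and S.~Raskhodnikova. Lower bounds for embedding edit distance into normed spaces. In \emph{SODA}, 2003.

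\bibitem{abboud}
A.~Abboud, A.~Backurs, and V.~Vassilevska Williams. Tight hardness results for LCS and other sequence similarity measures. In \emph{FOCS}, 2015.

\bibitem{bringmann}
K.~Bringmann and M.~K\"unnemann. Quadratic conditional lower bounds for string problems and dynamic time warping. In \emph{FOCS}, 2015.

\bibitem{hammersley}
J.~M.~Hammersley. A few seedlings of research. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, pages 345--394, 1972.

\bibitem{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{paulin}
D.~Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electronic Journal of Probability}, 20(79):1--32, 2015.

\end{thebibliography}

\end{document}
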